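# 1/4-approximation and Matching NP-hardness for Asymmetric Maximum Quadratic Assignment with Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** In the asymmetric maximum TSP with triangle inequality, one places a directed cycle in a complete weighted digraph so as to maximize its weight. Replacing the cycle by an arbitrary weighted digraph, the *pattern*, gives the maximum quadratic assignment problem with directed triangle inequality. We give a deterministic 1/4-approximation for this problem and prove that ratio 1/4 + ε is NP-hard for every ε > 0. Hence, unless P = NP, the ratio 0.316 known for symmetric weights cannot be reached for asymmetric ones. The hardness follows from a general theorem: for patterns given with an equitable partition that has any fixed quotient, we determine the exact threshold between polynomial time and NP-hardness. This threshold is $2\sqrt3-3$ for regular bipartite patterns directed from one side to the other, and at least 8/25 for every fixed Eulerian quotient.

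**Keywords** Quadratic assignment · Traveling salesman problem · Asymmetric · Maximum · Triangle inequality · Hardness of approximation

## 1 Introduction

Let $V$ be a set of $n$ vertices with a nonnegative, possibly asymmetric weight function $w$ that satisfies the triangle inequality. The *semimetric max-TSP* asks for a heaviest Hamiltonian cycle. Kostochka and Serdyukov [1] obtained ratio $\frac34$ for it. This was raised to $\frac{10}{13}$ by Kaplan, Lewenstein, Shafrir and Sviridenko [2], to $\frac{31}{40}$ by Bläser, Ram and Sviridenko [3], and to $\frac{35}{44}$ by Kowalik and Mucha [4]. These algorithms exploit the fact that a detour through any vertex weighs at least as much as the edge it replaces. In [4], for instance, this is what bounds the weight of the edges attached to "loose ends".

In this paper we ask how much this fact is worth on its own, when the graph to be placed need not be a cycle. A *pattern* is a set $I$ of $n$ items with nonnegative weights $f(i,j)$, where $f(i,i)=0$. An *assignment* is a bijection $\pi:I\to V$, and its weight is
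$$\sum_{i,j\in I} f(i,j)\,w(\pi(i),\pi(j)).$$
We call the problem of finding a heaviest assignment the *semimetric max-QAP*. Besides semimetric max-TSP, it contains maximum acyclic subgraph and maximum directed cut with given sizes of parts. All three special cases admit ratio at least $\frac12$ (for the last one see [5]).

Without the triangle inequality, Makarychev, Manokaran and Sviridenko [6] excluded every constant ratio, assuming that NP has no randomized quasi-polynomial algorithms. For *symmetric* weights with the triangle inequality, Arkin, Hassin and Sviridenko [7] obtained ratio $\frac14$. Nagarajan and Sviridenko [8] improved it to $\frac{e-1}{2e}\approx0.316$.

We show that for asymmetric weights ratio $\frac14$ can still be achieved, and that every larger constant is NP-hard. So the improvement of [8] has no asymmetric counterpart unless P = NP.

We also describe how the answer depends on the pattern. Suppose that the items are partitioned into a fixed number of classes, and that the pattern is regular within each class and between any two classes. The relative sizes of the classes and the total weights between them form a *template* $T$. We define a number $\gamma(T)$ by a finite-dimensional optimization problem. For every fixed $T$ and $\varepsilon>0$, ratio $\gamma(T)-\varepsilon$ can be achieved in polynomial time, and ratio $\gamma(T)+\varepsilon$ is NP-hard. As in Raghavendra's theorem on constraint satisfaction [9], the hardness is derived from a gap instance of a relaxation. Here the Unique Games Conjecture is not needed.

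Our hard patterns are not cycles, and we claim no new bound for semimetric max-TSP itself.

**Overview of the Paper** Section 2 defines $\gamma(T)$ and states the results we use. Section 3 gives the two algorithms. In Sect. 4 we show that heavy edges can be hidden from every efficient algorithm, which proves hardness at $\gamma(T)$. In Sect. 5 we construct templates with $\gamma(T)$ arbitrarily close to $\frac14$ and obtain the main result, Theorem 5.3. Section 6 treats bipartite and Eulerian templates.

## 2 Preliminaries

Throughout, $n\ge2$, $w(v,v)=0$, and $w(u,v)\le w(u,z)+w(z,v)$ for all $u,v,z\in V$. Input weights are rational, and OPT is the weight of a heaviest assignment. For probability distributions $x,x'$ on $V$ we write
$$w(x,x')=\sum_{u,v}x(u)\,x'(v)\,w(u,v),$$
and we identify a vertex with its point mass. The uniform distribution on $V$ is denoted by $U$.

### 2.1 Templates and Kernels

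A *template* $T$ consists of positive rationals $s_1,\dots,s_k$ with sum 1 and a nonzero, nonnegative rational $k\times k$ matrix $F$. Put $|F|=\sum_{p,q}F_{pq}$. A pattern *of type* $T$ is given together with a partition $I_1,\dots,I_k$ of its items into *classes*, such that $|I_p|=s_pn$ and, for all $p,q$,
$$\sum_{j\in I_q}f(i,j)=\frac{F_{pq}}{|I_p|}\quad(i\in I_p),\qquad\quad \sum_{i\in I_p}f(i,j)=\frac{F_{pq}}{|I_q|}\quad(j\in I_q).$$
Such a partition is usually called equitable.

A *kernel* is a nonnegative $k\times k$ matrix $D$ with $D_{pq}\le D_{pr}+D_{rq}$ for all $p,q,r$. It describes the average weights between $k$ groups of vertices, so its diagonal may be positive. The weight of the lightest detour is
$$\hat D_{pq}=\min_r\,(D_{pr}+D_{rq})\ \ge\ D_{pq}.$$

A *redistribution* is a nonnegative $k\times k$ matrix $P$ with row sums 1 such that $\sum_p s_pP_{pq}=s_q$ for all $q$. It sends a fraction $P_{pq}$ of class $p$ to group $q$. Define
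$$\operatorname{val}(D)=\max_P\sum_{p,q}F_{pq}\,(PDP^{\top})_{pq},\qquad \operatorname{bd}(D)=\sum_{p,q}F_{pq}\hat D_{pq},\qquad \gamma(T)=\inf_D\frac{\operatorname{val}(D)}{\operatorname{bd}(D)}.$$
The maximum is over redistributions, and the infimum is over kernels with $\operatorname{bd}(D)>0$. The all-ones kernel shows that $\gamma(T)\le\frac12$.

### 2.2 Colorings, Games and Expanders

**Theorem 2.1** (Feige, Halldórsson, Kortsarz and Srinivasan [10]) *There is $\kappa>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\kappa$ fraction of the edges monochromatic.*

A *game* consists of a distribution on pairs of questions and a predicate on two questions and two answers. Each of two players answers as a function of his own question. The *value* is the largest possible probability that the predicate holds. In the $t$-fold repetition, $t$ pairs of questions are drawn independently, each player sees his $t$ questions, and all $t$ predicates must hold.

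**Theorem 2.2** (Raz [11]) *For all $\kappa',\delta>0$ there is $t$ such that the $t$-fold repetition of any game with three possible answers and value at most $1-\kappa'$ has value at most $\delta$.*

We write $J$ for a square stochastic matrix with all entries equal, and $\|\cdot\|$ for the spectral norm.

**Theorem 2.3** (explicit expanders, see e.g. Alon [12]) *For every $\lambda>0$ there is $d$ such that, for all sufficiently large $m$, one can construct in time polynomial in $m$ a $d$-regular graph on $m$ vertices whose random walk matrix $E$ satisfies $\|E-J\|\le\lambda$.*

We also use Hoeffding's inequality: a sum of $m$ independent variables with values in $[0,a]$ differs from its mean by more than $h$ with probability at most $2\exp(-2h^2/(ma^2))$.

## 3 Detours and 1/4-approximation

### 3.1 Arbitrary Patterns

If every edge is replaced by its detour through a uniformly random vertex, the objective becomes linear:
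$$L(\pi)=\sum_{i,j}f(i,j)\bigl(w(\pi(i),U)+w(U,\pi(j))\bigr).$$
Thus $L$ can be maximized by bipartite matching, and its maximum is at least OPT. We recover a quarter of it by random swaps along a matching. Swaps of this kind were used for symmetric weights in [8].

**Algorithm 1** SWAPPING ALGORITHM

1. Find an assignment $\sigma$ that maximizes $L$.
2. Identify $V$ with $\mathbb Z_n$ and choose $t\in\mathbb Z_n$ uniformly at random.
3. Swap each two-element set $\{v,t-v\}$ independently with probability $\frac12$. Let $\rho$ be the resulting permutation of $V$.
4. Return $\rho\circ\sigma$.

**Lemma 3.1** *For distinct $u,v\in V$ we have $\mathbb E\,w(\rho(u),\rho(v))\ge\frac14\bigl(w(u,U)+w(U,v)\bigr)$.*

*Proof* Let $z\notin\{u,v\}$. With probability $\frac1n$ we have $t=v+z$. In that case $v$ is swapped with $z$ with probability $\frac12$, and independently $u$ is fixed with probability at least $\frac12$. So $(\rho(u),\rho(v))$ equals $(u,z)$ with probability at least $\frac1{4n}$. The same holds for $(z,v)$. The outcome $(u,v)$ has probability at least $\frac14\ge\frac2{4n}$. All these outcomes are distinct, so the expectation is at least
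$$\frac1{4n}\Bigl(2w(u,v)+\sum_{z\ne u,v}\bigl(w(u,z)+w(z,v)\bigr)\Bigr)=\frac14\bigl(w(u,U)+w(U,v)\bigr).\qquad\square$$

**Theorem 3.2** *Semimetric max-QAP has a deterministic polynomial-time $\frac14$-approximation algorithm.*

*Proof* By Lemma 3.1, the expected weight of $\rho\circ\sigma$ is at least $\frac14L(\sigma)\ge\frac14\mathrm{OPT}$. We try all values of $t$ and fix the swaps by the method of conditional expectations. This is possible because each term of the objective depends on at most two swaps. □

### 3.2 Patterns of a Fixed Type

Fix a template $T$ and a small rational $\varepsilon>0$. A *fractional partition* is a tuple $x=(x_1,\dots,x_k)$ of distributions on $V$ with $\sum_ps_px_p=U$. Averaging the triangle inequality shows that the matrix $D(x)$ with entries $w(x_p,x_q)$ is a kernel.

**Lemma 3.3** *For a pattern of type $T$, we can find in polynomial time a fractional partition $x$ with $\operatorname{bd}(D(x))\ge\mathrm{OPT}$.*

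*Proof* We solve the linear program
$$\begin{aligned}&\text{maximize }\textstyle\sum_{p,q}F_{pq}\,y_{pq}\text{ subject to}\\ &y_{pq}\le w(x_p,z)+w(z,x_q)\quad\text{for all }p,q\text{ and all }z\in V,\\ &x\text{ is a fractional partition.}\end{aligned}$$
Let $\pi$ be an optimal assignment, and let $x_p$ be uniform on $\pi(I_p)$. Since the partition is equitable, for every $z$ we have
$$\sum_{i\in I_p,\,j\in I_q}f(i,j)\,w(\pi(i),\pi(j))\le F_{pq}\bigl(w(x_p,z)+w(z,x_q)\bigr).$$
Hence the program has value at least OPT. For any feasible solution, averaging the constraints over $z\sim x_r$ gives $y_{pq}\le D(x)_{pr}+D(x)_{rq}$ for every $r$. So its objective value is at most $\operatorname{bd}(D(x))$. □

**Lemma 3.4** *Let the pattern have type $T$, and let $n$ exceed a suitable constant depending on $T$ and $\varepsilon$. Given a fractional partition $x$, we can find in deterministic polynomial time an assignment of weight at least $(1-\varepsilon)^3\sum_{p,q}F_{pq}\,w(x_p,x_q)$.*

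*Proof* We may assume that the sum is positive. Let each vertex $v$ independently join at most one of the sets $V_1,\dots,V_k$, choosing $V_p$ with probability $(1-\varepsilon)ns_px_p(v)$. Put
$$W=\sum_{p,q}\frac{F_{pq}}{s_ps_qn^2}\sum_{u\in V_p,\,v\in V_q}w(u,v),\qquad \Phi=W\cdot\Bigl(1-\sum_p\frac{(|V_p|-(1-\varepsilon)s_pn)^2}{(\varepsilon s_pn)^2}\Bigr).$$
Terms with $u=v$ vanish, so $\mathbb EW=(1-\varepsilon)^2\sum F_{pq}w(x_p,x_q)$. Conditioned on the choices of any two vertices, each numerator in $\Phi$ has expectation at most $n+4$. Applying this to each term of $W$ gives $\mathbb E\Phi\ge(1-\varepsilon)\mathbb EW$ for large $n$.

The function $\Phi$ is a polynomial of degree four in the indicators of the choices. Conditional expectations therefore yield an outcome with $\Phi\ge\mathbb E\Phi>0$. For this outcome $W\ge\Phi$, and $|V_p|\le s_pn$ for all $p$.

Add the remaining vertices so that $|V_p|=s_pn$, and map each $I_p$ onto $V_p$ by an independent, uniformly random bijection. The pattern has no loops, so the expected weight is at least $W$. We fix the bijections by conditional expectations as well. □

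**Theorem 3.5** *For every fixed template $T$ and $\varepsilon>0$, semimetric max-QAP with patterns of type $T$ has a deterministic polynomial-time $(\gamma(T)-\varepsilon)$-approximation algorithm.*

*Proof* Instances of bounded size are solved by enumeration. Otherwise take $x$ from Lemma 3.3 and let $D=D(x)$. Then $\operatorname{val}(D)\ge\gamma(T)\,\mathrm{OPT}$.

A uniformly random assignment shows that $\mathrm{OPT}\ge|F|\,w(U,U)$. Since $x_p\le U/s_p$, we get $D_{pq}\le\mathrm{OPT}/(|F|s_ps_q)$. Consequently a sufficiently dense finite set of rational redistributions, depending only on $T$ and $\varepsilon$, contains some $P$ that attains $\operatorname{val}(D)$ up to an error of $\varepsilon\,\mathrm{OPT}$.

The distributions $x'_p=\sum_qP_{pq}x_q$ form a fractional partition, and $D(x')=PDP^\top$. We apply Lemma 3.4 to $x'$ and rescale $\varepsilon$. □

## 4 Hiding Heavy Edges and NP-hardness

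Let $D$ be a kernel, and give weight $D_{pq}$ to all edges from group $p$ to group $q$. We can raise any of these weights to $\hat D_{pq}$ without violating the triangle inequality. We will raise them so that it is hard to tell whether the pattern can use raised edges only, or almost none of them.

Two further properties are needed to match $\gamma(T)$ exactly. The pattern must fill all the vertices, since spare room would allow more than a redistribution. It must also expand, since otherwise its parts could be redistributed in different ways.

A *$\delta$-mixer* on a finite set $Z$ is a probability distribution $\mu$ on pairs $(z,z')$ of distinct elements of $Z$ such that both marginals are uniform and
$$\bigl|\mathbb E_\mu\,g(z)h(z')-\mathbb Eg\cdot\mathbb Eh\bigr|\le\delta\qquad\text{for all }g,h:Z\to[0,1].$$
For $H\subseteq Z^2$ and maps $\varphi,\psi:Z\to Z$, the *score* of $(\varphi,\psi)$ is $\Pr_\mu[(\varphi(z),\psi(z'))\in H]$.

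### 4.1 Maps that Preserve Cells

We first restrict the maps. Suppose that the ground set is partitioned into *cells*. A map is *cell-preserving* if it sends each cell into itself. An ordered pair of cells, possibly equal, is a *link* if their product has positive measure under $\mu$.

The next proof uses the symmetry of colorings, as in [10], together with unconstrained questions, as in Feige and Kilian [13].

**Lemma 4.1** *For every $\delta>0$ there are $R$ and $\Delta$ for which the following problem is NP-hard. We are given a set $Y$ partitioned into cells of size $R$, a set $H\subseteq Y^2$, and a $\delta$-mixer on $Y$ with at most $\Delta$ links leaving and at most $\Delta$ links entering each cell. Distinguish the cases:*

*(yes) some cell-preserving permutation $\varphi$ gives $(\varphi,\varphi)$ score 1;*

*(no) every pair of cell-preserving maps has score at most $\delta$.*

*Proof* Let $G$ be a graph from Theorem 2.1, with vertex set $X$ and adjacency matrix $A$. Fix a rational $0<\lambda\le\min(\delta,1)/15$. By taking disjoint copies of $G$ we may assume that $|X|$ is large. Let $E$ be the matrix of Theorem 2.3 on $X$. Its entries are at most $\lambda+1/|X|\le2\lambda$. Put
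$$M=(1-\lambda)E+\tfrac{\lambda}{6}(\mathrm{Id}+A).$$
This matrix is symmetric and stochastic, and $\|M-J\|\le2\lambda$.

Call $(x,x')$ *tight* if $x=x'$ or $xx'$ is an edge of $G$. Let $M'$ be obtained from $M$ by setting the entries of all other pairs to zero. Its row and column sums are at most $13\lambda$, so $\|M'\|\le13\lambda$.

We define a distribution on pairs $((x,\sigma),(x',\sigma'))$ of elements of $X\times\mathbb Z_3$. Choose $(x,\sigma)$ uniformly, and choose $x'$ with probability $M_{xx'}$. If $(x,x')$ is tight, put $\sigma'=\sigma$. Otherwise choose $\sigma'$ uniformly. The transition matrix is
$$M\otimes J+M'\otimes(\mathrm{Id}-J).$$
It is symmetric and stochastic, and its distance from $J$ in norm is at most $15\lambda\le\delta$.

The cells are the sets $\{x\}\times\mathbb Z_3$. Let $H_0$ contain all pairs $((x,\sigma),(x',\sigma'))$ except those with $x=x'$ and $\sigma\ne\sigma'$, and those where $xx'$ is an edge and $\sigma=\sigma'$. If $\chi:X\to\mathbb Z_3$ is a proper coloring, then the permutation $(x,\sigma)\mapsto(x,\sigma+\chi(x))$ maps the whole support into $H_0$.

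Suppose instead that every coloring has at least a $\kappa$ fraction of monochromatic edges. Two cell-preserving maps, evaluated on $X\times\{0\}$, give two colorings $\chi,\chi'$. Either these differ on at least a $\kappa/2$ fraction of the vertices, or $\chi(x)=\chi'(x')$ for at least a $\kappa/2$ fraction of the ordered edges $(x,x')$. By the second term of $M$, the score is at most $1-\frac13\cdot\frac\lambda6\cdot\frac\kappa2$.

Pairs of cell-preserving maps are exactly the strategies of a game with three answers. Take the $t$-fold product of the ground set, the cells, the distribution and $H_0$, with $t$ given by Theorem 2.2. The yes case is preserved, and in the no case all scores are at most $\delta$. A tensor product of symmetric stochastic matrices that are within $\delta$ of $J$ is again within $\delta$ of $J$. This norm bound implies the inequality required of a mixer.

To make the two sampled elements distinct, append one more coordinate from a fixed set of at least $1+1/\delta$ elements. Its two values are drawn as a uniform pair of distinct elements, independently of everything else. The new coordinate is constant on cells and is ignored by $H$. This preserves the norm bound and the yes case. It preserves the no case too, as we see by conditioning on the two new values. The size of a cell and the number of links at a cell depend only on $\delta$. □

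### 4.2 Removing the Cells

Following Makarychev et al. [6], we replace each element by a cloud and give each link its own random-looking bipartite graph. Their reduction is randomized. Since each of our cells has boundedly many links, very small clouds suffice, and the graphs can be found by exhaustive search.

**Lemma 4.2** *Fix an integer $a\ge2$ and $\eta>0$. Given $m$, we can construct in time polynomial in $m$ an integer $N$ and sets $B_1,\dots,B_m\subseteq[N]^2$, each with exactly $N/a$ pairs in every row and every column, such that for all $S,S'\subseteq[N]$:*

(i) *for every $c$, the size of $B_c\cap(S\times S')$ is within $\eta N^2$ of $|S||S'|/a$;*

(ii) *for $c\ne c'$ and injections $\alpha:S\to[N]$, $\alpha':S'\to[N]$, at most $|S||S'|/a^2+2\eta N^2$ pairs $(i,j)\in B_c\cap(S\times S')$ satisfy $(\alpha(i),\alpha'(j))\in B_{c'}$.*

*Proof* Let $N=aN_0$ and identify $[N]$ with $[N_0]\times\mathbb Z_a$. Each function $C:[N_0]^2\to\mathbb Z_a$ defines a candidate
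$$B=\{((i,\sigma),(j,\sigma')):\ \sigma'-\sigma=C(i,j)\},$$
which has the required rows and columns. For a uniformly random $C$ and a fixed $W\subseteq[N]^2$, the number $|B\cap W|$ has mean $|W|/a$ and is a sum of $N_0^2$ independent variables in $[0,a]$. It deviates from its mean by more than $\eta N^2$ with probability at most $2e^{-2\eta^2N^2}$.

We choose $B_1,B_2,\dots$ in turn. For $B_c$ we forbid such a deviation on all sets $S\times S'$ and on all sets
$$\{(i,j)\in S\times S':\ (\alpha(i),\alpha'(j))\in B_{c'}\},\qquad c'<c.$$
By (i) for $B_{c'}$, a set of the second kind has size at most $|S||S'|/a+\eta N^2$. So we obtain (i), and (ii) for $c'<c$. Inverting the injections gives (ii) for $c'>c$.

There are at most $4^N+m(N+1)^{2N}$ sets to test. By the union bound, a suitable candidate always exists for some $N=O(1+\sqrt{\log m})$. For this $N$, both the number of tests and the number $a^{N_0^2}$ of candidates are polynomial in $m$. □

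**Lemma 4.3** *For every $\delta>0$ the following problem is NP-hard. Given a set $Z$, a set $H\subseteq Z^2$ and a $\delta$-mixer on $Z$, distinguish the cases:*

*(yes) some permutation $\varphi$ gives $(\varphi,\varphi)$ score 1;*

*(no) every pair of permutations has score at most $\delta$.*

*Proof* Assume that $\delta<1$ is rational. Take an instance $(Y,H_Y,\mu_Y)$ of Lemma 4.1 with parameter $\delta/4$, and set
$$a=\lceil4/\delta\rceil,\qquad\beta=\frac{\delta}{8a\Delta R},\qquad\eta=\frac{\delta\beta^2}{8a}.$$
Use Lemma 4.2 to obtain a set $B_c$ for each link $c$, and let $Z=Y\times[N]$.

To sample from $\mu$, draw $(y,y')$ from $\mu_Y$. Then draw $(i,j)$ uniformly from $B_c$, where $c$ is the link containing $(y,y')$, and return $((y,i),(y',j))$. Let $H$ consist of the pairs $((u,i),(u',j))$ such that $(u,u')\in H_Y$, the cells of $u$ and $u'$ form a link $c$, and $(i,j)\in B_c$.

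The marginals of $\mu$ are uniform because the sets $B_c$ are regular. By bilinearity, property (i) extends from sets to functions with values in $[0,1]$. Hence $\mu$ is a $(\delta/4+a\eta)$-mixer, and so a $\delta$-mixer. In the yes case, the permutation $(y,i)\mapsto(\varphi(y),i)$ gives score 1.

Consider the no case, and let $\varphi,\psi$ be permutations of $Z$. Fix $(y,y')$ in the support of $\mu_Y$, with link $c$. For $u,u'\in Y$ put
$$S_u=\{i:\varphi(y,i)\in\{u\}\times[N]\},\qquad S'_{u'}=\{j:\psi(y',j)\in\{u'\}\times[N]\}.$$
We count the pairs of $B_c$ that are mapped into $H$. Each of them lies in a rectangle $S_u\times S'_{u'}$ such that $(u,u')\in H_Y$ and the cells of $u,u'$ form a link $c'$. Each $u$ and each $u'$ occurs in at most $\Delta R$ such rectangles. Therefore the rectangles with a side shorter than $\beta N$ have total area at most $2\Delta R\beta N^2$.

There are at most $\beta^{-2}$ other rectangles. For those with $c'=c$ we use (i). For those with $c'\ne c$ we use (ii), with the injections given by the second coordinates of $\varphi(y,\cdot)$ and $\psi(y',\cdot)$. After division by $|B_c|=N^2/a$, the fraction of $B_c$ mapped into $H$ is at most
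$$\theta(y,y')+\frac1a+2a\Delta R\beta+\frac{2a\eta}{\beta^2}\ \le\ \theta(y,y')+\frac{3\delta}4.$$
Here $\theta(y,y')$ is the sum of $|S_u||S'_{u'}|/N^2$ over all $(u,u')\in H_Y$ with $u$ in the cell of $y$ and $u'$ in the cell of $y'$.

Define a random cell-preserving map $\varphi_0$ as follows. For each $y$, take the first coordinate of $\varphi(y,i)$ for a uniformly random $i$. Let $\varphi_0(y)$ be this element if it lies in the cell of $y$, and $y$ otherwise. Define $\psi_0$ from $\psi$ in the same way, independently. Then $(\varphi_0(y),\psi_0(y'))\in H_Y$ with probability at least $\theta(y,y')$. Hence $\mathbb E_{\mu_Y}\theta\le\delta/4$, and the score of $(\varphi,\psi)$ is at most $\delta$. □

### 4.3 From Kernels to Hard Instances

**Theorem 4.4** *For every template $T$ and $\varepsilon>0$, it is NP-hard to approximate semimetric max-QAP with patterns of type $T$ within ratio $\gamma(T)+\varepsilon$.*

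*Proof* Kernels form a rational polyhedral cone, on which val and bd are continuous. So we can fix a rational kernel $D$ with $\operatorname{val}(D)<(\gamma(T)+\varepsilon)\operatorname{bd}(D)$. Write $s_p=m_p/K$ with positive integers $m_p$ and $K$. Take an instance $(Z,H,\mu)$ of Lemma 4.3, with $\delta$ to be chosen below.

Both the items and the vertices are the triples $(p,j,z)$ with $p\in[k]$, $j\in[m_p]$ and $z\in Z$. The first coordinate is the class. The triples with given $p$ and $j$ form a *slice*, so there are $K$ slices. Let
$$f\bigl((p,j,z),(q,j',z')\bigr)=\frac{F_{pq}\,\mu(z,z')}{m_pm_q}.$$
This pattern has no loops. It has type $T$ because the marginals of $\mu$ are uniform. For distinct vertices let
$$w\bigl((p,j,z),(q,j',z')\bigr)=\begin{cases}\hat D_{pq}&\text{if }F_{pq}>0\text{ and }(z,z')\in H,\\ D_{pq}&\text{otherwise.}\end{cases}$$
For distinct vertices $u,x,v$ of classes $p,r,q$ we have
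$$w(u,v)\le\hat D_{pq}\le D_{pr}+D_{rq}\le w(u,x)+w(x,v),$$
so the triangle inequality holds.

In the yes case, the assignment $(p,j,z)\mapsto(p,j,\varphi(z))$ has weight $\operatorname{bd}(D)$.

In the no case, let $\pi$ be any assignment. Let $g_{pr}(z)$ be the fraction of $j\in[m_p]$ for which $\pi(p,j,z)$ has class $r$, and put $P_{pr}=\mathbb Eg_{pr}$. Since $\pi$ is a bijection, $P$ is a redistribution. If no edge were raised, the weight of $\pi$ would be
$$\sum_{p,q}F_{pq}\sum_{r,r'}D_{rr'}\,\mathbb E_\mu\,g_{pr}(z)\,g_{qr'}(z')\ \le\ \operatorname{val}(D)+\delta|F|\sum_{r,r'}D_{rr'}.$$

It remains to bound the gain from raised edges. Split each slice of items into $K$ parts, according to the slice of the image under $\pi$. On each part, the map sending $z$ to the last coordinate of the image is injective, so it extends to a permutation of $Z$. Hence, for any two slices of items, the pairs $(z,z')$ whose images have last coordinates in $H$ have $\mu$-measure at most $K^2\delta$. The gain is therefore at most $K^2\delta|F|\max_{p,q}\hat D_{pq}$.

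For a sufficiently small constant $\delta$, the no case thus has $\mathrm{OPT}<(\gamma(T)+\varepsilon)\operatorname{bd}(D)$. An algorithm with ratio $\gamma(T)+\varepsilon$ would distinguish the two cases. □

By Theorems 3.5 and 4.4, unless P = NP, the supremum of the ratios achievable for type $T$ is exactly $\gamma(T)$.

## 5 Separated Scales and 1/4-hardness

The Swapping Algorithm collects half of a detour when one end of an edge stays and the other moves. We now build a kernel for which essentially nothing else is possible. Each class has its own scale of weights, and an edge is profitable only if its head stays in its own group while its tail leaves. The profitable edges then form a directed cut.

### 5.1 Digraphs with Small Cuts

An edge $(p,q)$ of a digraph is *bypassed* if there is a directed path from $p$ to $q$ with at least two edges. Acyclic digraphs whose directed cuts contain little more than a quarter of the edges were constructed by Alon, Bollobás, Gyárfás, Lehel and Scott [14]; see also the multiscale construction of Charikar, Makarychev and Makarychev [15]. We need such digraphs without bypassed edges, so we give a proof.

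**Lemma 5.1** *For every $\varepsilon>0$ there is an acyclic directed multigraph $Q$, with at least one edge and no bypassed edges, in which every set of vertices is entered by at most a $\frac14+\varepsilon$ fraction of the edges.*

*Proof* Fix a large integer $r$, and put $\zeta=1/\sqrt r$ and $\Lambda=2^r$. We draw two strings $a,b\in\{0,1\}^r$ as follows. Choose $j\in\{0,\dots,r-1\}$ uniformly, and then a uniform string $u$ of length $j$. Let $a$ and $b$ be independent uniform extensions of $u0$ and $u1$. Note that $a$ precedes $b$ lexicographically.

For $h:\{0,1\}^r\to[0,1]$, let $h_u$ be the average of $h$ over the extensions of $u$, and let $d_u=(h_{u1}-h_{u0})/2$. The averages along the prefixes of a random string form a martingale with increments $\pm d_u$. Hence $r\,\mathbb Ed_u^2=\operatorname{Var}h\le\frac14$, and
$$\mathbb E\,(1-h(a))h(b)=\mathbb E\bigl[h_u(1-h_u)+d_u+d_u^2\bigr]\le\frac14+\frac1{2\sqrt r}+\frac1{4r}\le\frac14+\zeta.\tag{1}$$

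Take the vertex set $\{0,1\}^r\times[M]$, with $M$ large, and let $C=r\Lambda$. Draw $CM$ independent edges $((a,i),(b,i'))$, where $(a,b)$ is as above and $i,i'$ are independent and uniform. The resulting graph is acyclic.

By (1), each edge enters a fixed set of vertices with probability at most $\frac14+\zeta$. By Hoeffding's inequality, the probability that some set is entered by more than a $\frac14+2\zeta$ fraction of the edges is at most $2^{\Lambda M}\cdot2e^{-2\Lambda M}<\frac12$.

A sampled edge equals a prescribed pair with probability at most $M^{-2}$. So a given sampled edge is bypassed by a path of length $\ell$ with probability at most
$$(\Lambda M)^{\ell-1}(CM)^\ell M^{-2\ell}\le(\Lambda C)^\ell/M.$$
Only lengths $\ell<\Lambda$ are possible. For large $M$, Markov's inequality shows that with probability above $\frac12$ at most a $\zeta$ fraction of the edges is bypassed.

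Choose an outcome with both properties and delete the bypassed edges. Every set is now entered by at most a $(\frac14+2\zeta)/(1-\zeta)$ fraction of the edges. This is at most $\frac14+\varepsilon$ for large $r$. □

### 5.2 Putting It All Together

**Lemma 5.2** *For every rational $0<\varepsilon\le\frac12$ there is a template $T$ with $\gamma(T)\le\frac14+4\varepsilon$.*

*Proof* Take $Q$ from Lemma 5.1, and number its vertices $1,\dots,k$ in topological order. Write $p\prec q$ if $Q$ has a directed path from $p$ to $q$ with at least one edge. Let $\omega_{pq}$ be the fraction of the edges of $Q$ that go from $p$ to $q$. Choose $s_q$ proportional to $\varepsilon^{-2q}$, and put
$$F_{pq}=\omega_{pq}\,\varepsilon^{-q},\qquad D_{pq}=\begin{cases}0&\text{if }p\prec q,\\ \varepsilon^q&\text{otherwise.}\end{cases}$$
We claim that
$$\max(D_{pr},D_{rq})\ge\varepsilon^q\quad\text{unless }p\prec r\prec q.\tag{2}$$
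Indeed, if $r\not\prec q$, then $D_{rq}=\varepsilon^q$. If $r\prec q$ and $p\not\prec r$, then $r<q$ and $D_{pr}=\varepsilon^r\ge\varepsilon^q$.

Since $\prec$ is transitive, (2) shows that $D$ is a kernel. If $(p,q)$ is an edge of $Q$, then it is not bypassed, so (2) applies to every $r$. Taking $r=q$ gives a detour of weight exactly $\varepsilon^q$, and so $\hat D_{pq}=\varepsilon^q$. Thus $\operatorname{bd}(D)=1$.

Now let $P$ be a redistribution and let $(p,q)$ be an edge of $Q$. We split the sum
$$\varepsilon^{-q}(PDP^\top)_{pq}=\sum_{r,r'}P_{pr}P_{qr'}\,\varepsilon^{-q}D_{rr'}$$
according to $r'$.

*Case 1: $r'>q$.* Here $D_{rr'}\le\varepsilon^{q+1}$, so these terms contribute at most $\varepsilon$.

*Case 2: $r'<q$.* Here $P_{qr'}\le s_{r'}/s_q=\varepsilon^{2(q-r')}$ and $D_{rr'}\le\varepsilon^{r'}$. These terms contribute at most $\sum_{j\ge1}\varepsilon^j\le2\varepsilon$.

*Case 3: $r'=q$.* Since $D_{pq}=0$, these terms contribute at most $(1-P_{pp})P_{qq}$.

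It follows that
$$\sum_{p,q}F_{pq}(PDP^\top)_{pq}\le3\varepsilon+\sum_{p,q}\omega_{pq}(1-P_{pp})P_{qq}.$$
The last sum is the expected fraction of edges entering a random set that contains each $q$ independently with probability $P_{qq}$. By Lemma 5.1 it is at most $\frac14+\varepsilon$. □

**Theorem 5.3** *Semimetric max-QAP has a deterministic polynomial-time $\frac14$-approximation algorithm, and for every $\varepsilon>0$ it is NP-hard to approximate within ratio $\frac14+\varepsilon$. The hardness holds even if the pattern is acyclic, the number of distinct values of $w$ is bounded in terms of $\varepsilon$, and*
$$w(u,v)\le\max\{w(u,z),w(z,v)\}\qquad\text{for all }u,v,z.$$

*Proof* The algorithm is given by Theorem 3.2. For the hardness, take the template and the kernel of Lemma 5.2 with a parameter $\varepsilon_0<\varepsilon/4$, and use them in the reduction of Theorem 4.4. The pattern is acyclic because $Q$ is.

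An edge from class $p$ to class $q$ has weight $0$ or $\varepsilon_0^q$. The second value occurs only if $p\not\prec q$ or $(p,q)$ is an edge of $Q$. In both cases no $r$ satisfies $p\prec r\prec q$, so (2) gives the stronger inequality. □

## 6 Bipartite Patterns and Closed Walks

For $k=1$ we have $\hat D=2D$, and so $\gamma(T)=\frac12$. Up to scaling, this type contains every union of cycle covers, and in particular the Hamiltonian cycle. Two classes are already enough for a smaller, irrational threshold.

**Theorem 6.1** *Consider weighted regular bipartite patterns in which all edges are directed from one side to the other. For every $\varepsilon>0$, semimetric max-QAP with these patterns can be approximated in polynomial time within ratio $2\sqrt3-3-\varepsilon$, while ratio $2\sqrt3-3+\varepsilon$ is NP-hard.*

*Proof* Up to scaling, these are the patterns with $s_1=s_2=\frac12$, $F_{12}=1$ and no other nonzero entry of $F$. By Theorems 3.5 and 4.4 it suffices to compute $\gamma(T)$.

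A redistribution exchanges a fraction $t$ of the two classes. Let $D$ be a kernel and put $c=(D_{11}+D_{22})/2$. Then $\operatorname{bd}(D)\le D_{12}+c$ and $D_{21}\ge c-D_{12}$. Therefore
$$(PDP^\top)_{12}=(1-t)^2D_{12}+2t(1-t)c+t^2D_{21}\ge(1-2t)D_{12}+(2t-t^2)c.$$
For $t=2-\sqrt3$ both coefficients equal $2\sqrt3-3$. Hence $\gamma(T)\ge2\sqrt3-3$.

Conversely, take the kernel with $D_{11}=D_{22}=1$, $D_{12}=\sqrt3-1$ and $D_{21}=2-\sqrt3$. It has $\operatorname{bd}(D)=\sqrt3$ and
$$\operatorname{val}(D)=\max_t\bigl(\sqrt3-1+2(2-\sqrt3)t-t^2\bigr)=6-3\sqrt3.$$
The quotient is $2\sqrt3-3$. □

Call a template *Eulerian* if $\sum_qF_{pq}=\sum_qF_{qp}$ for every $p$. A pattern traced by a closed walk, that is, by a tour with prescribed repetitions, can only have Eulerian types. Such templates stay away from $\frac14$. As in [2, 4], the proof balances two solutions.

**Theorem 6.2** *Every Eulerian template $T$ satisfies $\gamma(T)\ge\frac8{25}$.*

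*Proof* Let $D$ be a kernel, and put
$$B=\operatorname{bd}(D),\qquad C=\sum_{p,q}F_{pq}\min(D_{pp},D_{qq}).$$

The first redistribution keeps a fraction $t$ of each class in place and spreads the rest according to $s$. Since $\hat D_{pq}\le D_{pq}+\min(D_{pp},D_{qq})$, it satisfies
$$(PDP^\top)_{pq}\ge t^2D_{pq}+t(1-t)\hat D_{pq}\ge t\hat D_{pq}-t^2\min(D_{pp},D_{qq}).$$
Hence $\operatorname{val}(D)\ge tB-t^2C$ for every $t\in[0,1]$.

For the second redistribution, choose $\xi\in[0,1)$ uniformly. Round each positive $D_{pp}$ down to the nearest number $c_p$ of the form $(3/2)^{j+\xi}$ with $j\in\mathbb Z$, and put $c_p=0$ if $D_{pp}=0$. The classes with equal $c_p$ form a *level*. Spread each class over its level in proportion to $s$.

The entries of $PDP^\top$ now depend only on the levels, and they form a kernel $D'$ on the levels. Since $D_{pq}+D_{qp}\ge D_{pp}$, we have $D'_{ab}+D'_{ba}\ge c_a$ for all levels $a,b$. Summing $F$ over levels gives a circulation, which is a nonnegative combination of loops and simple cycles. We claim that on each of these, the sum of $D'_{ab}$ over the edges $(a,b)$ is at least half the sum of $\min(c_a,c_b)$.

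For a loop, this is the inequality $2D'_{aa}\ge c_a$. Consider a cycle through levels with values $e_1>\dots>e_\ell$, where $\ell\ge2$. Shortcutting it to a 2-cycle through the top level shows that its $D'$-weight is at least $e_1$. To bound the sum of minima, remove an edge at the lowest level, and charge each edge of the remaining path to its end that is farther along the path from the top level. Since $e_j\le(2/3)^{j-1}e_1$, the sum is at most
$$e_2+\dots+e_\ell+e_\ell\le2e_1.$$
This proves the claim.

The rounding is monotone, and in expectation it multiplies a number by $\int_0^1(2/3)^u\,du=1/(3\ln\frac32)$. Therefore
$$\operatorname{val}(D)\ge\frac{C}{6\ln\frac32}\ge0.411\,C.$$
If $C\ge0.78B$, this is at least $0.32B$. Otherwise the first bound with $t=0.64$ gives at least $0.32B$. □

*Remark 6.3* The constant in Theorem 6.2 cannot be raised to $\frac12$. Let $s$ be proportional to $(\eta^2,\eta,1)$, and take
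$$F=\begin{pmatrix}100&1&0\\0&100&1\\1&0&0\end{pmatrix},\qquad D=\begin{pmatrix}10&7&13\\13&9&6\\7&12&8\end{pmatrix}.$$
Every detour weighs at least 13, so $D$ is a kernel. We have $\operatorname{bd}(D)=100(20+18)+16+14+15=3845$.

In any redistribution the entries below the diagonal are at most $\eta$. So, up to an error of $O(\eta)$, it suffices to bound the value of upper triangular stochastic matrices $P$. Put $u=1-P_{11}$ and $t=1-P_{22}$. The two loops contribute at most $100(10-u^2)+100(9-t^2)$. Each of the other three edges gains at most 7 when one of its ends moves, so together they contribute at most $20+14(u+t)$. The total is less than 1921, whereas $\frac12\operatorname{bd}(D)=1922.5$. Hence $\gamma(T)<\frac12$ for small $\eta$.

The running time in Theorem 3.5 depends on the template, so Theorem 6.2 does not give one polynomial-time algorithm for all closed walks. We leave open the threshold for that class of patterns.

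## References

1. Kostochka, A.V., Serdyukov, A.I.: Polynomial algorithms with the estimates 3/4 and 5/6 for the traveling salesman problem of the maximum. Upr. Sist. **26**, 55–59 (1985) (in Russian)
2. Kaplan, H., Lewenstein, M., Shafrir, N., Sviridenko, M.: Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. J. ACM **52**(4), 602–626 (2005)
3. Bläser, M., Ram, S., Sviridenko, M.: Improved approximation algorithms for metric maximum ATSP and maximum 3-cycle cover problems. In: Proc. WADS 2005, pp. 350–359 (2005)
4. Kowalik, Ł., Mucha, M.: 35/44-approximation for asymmetric maximum TSP with triangle inequality. Algorithmica **59**, 240–255 (2011)
5. Ageev, A., Hassin, R., Sviridenko, M.: A 0.5-approximation algorithm for MAX DICUT with given sizes of parts. SIAM J. Discrete Math. **14**(2), 246–255 (2001)
6. Makarychev, K., Manokaran, R., Sviridenko, M.: Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. ACM Trans. Algorithms **10**(4) (2014). arXiv:1403.7721
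7. Arkin, E.M., Hassin, R., Sviridenko, M.: Approximating the maximum quadratic assignment problem. Inf. Process. Lett. **77**(1), 13–16 (2001)
8. Nagarajan, V., Sviridenko, M.: On the maximum quadratic assignment problem. Math. Oper. Res. **34**(4), 859–868 (2009)
9. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: Proc. STOC 2008, pp. 245–254 (2008)
10. Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. SIAM J. Comput. **32**(1), 172–195 (2002)
11. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**(3), 763–803 (1998)
12. Alon, N.: Explicit expanders of every degree and size. Combinatorica **41**, 447–463 (2021)
13. Feige, U., Kilian, J.: Two-prover protocols—low error at affordable rates. SIAM J. Comput. **30**(1), 324–346 (2000)
14. Alon, N., Bollobás, B., Gyárfás, A., Lehel, J., Scott, A.: Maximum directed cuts in acyclic digraphs. J. Graph Theory **55**(1), 1–13 (2007)
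15. Charikar, M., Makarychev, K., Makarychev, Y.: On the advantage over random for maximum acyclic subgraph. In: Proc. FOCS 2007, pp. 625–633 (2007)
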